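# Wide Bayesian Neural Networks Reach the Gaussian Spectral Gap Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

For classification networks with smooth bounded activations, the posterior Poincaré constant is known to exceed the prior variance $\sigma^2$ by at most $O(m^{-1/3})$ at width $m$. The proof rests on the decay of negative curvature. We ask whether the limit really depends on smoothness, and show that it does not. At fixed data and depth, under a centered Gaussian prior, the constant tends to $\sigma^2$ for every bounded measurable activation, including sign and threshold units. This follows from a criterion for arbitrary bounded, noise-stable features: the overlap between the features of two correlated weight draws should concentrate. When prior predictions are asymptotically Gaussian, this condition is also necessary. For odd activations we determine the rate, whose order does not depend on regularity. With two layers, the constant is $\sigma^2(1+\kappa/\sqrt m)+O(1/m)$ for an explicit $\kappa$. At every greater depth it is $\sigma^2+O(1/m)$, and this order is attained.

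## 1 Introduction

Width can make a Bayesian neural network easier to sample. Tiwary, Jhajharia and Banerjee (2026) prove that the Poincaré constant of the posterior approaches that of the Gaussian prior as the hidden layers grow. Their argument uses the fact that second derivatives of a wide network are small on most of the parameter space. A network of sign units has no such property. Its posterior density jumps whenever a change of sign in one neuron alters the loss, and wider networks have more jumps. Does width still help, and if so, which property of a wide network is responsible?

We measure the difficulty of sampling by the constant in the Poincaré inequality (PI). It is the relaxation time of the reversible Langevin diffusion, and its definition requires no derivative of the density. For a Gaussian prior with coordinate variance $\sigma^2$, it equals $\sigma^2$ in every dimension.

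Our first result identifies the responsible property. Draw the hidden weights from the prior, perturb them by Gaussian noise, and take the inner product of the two resulting feature vectors. Suppose small noise changes the features little and this overlap concentrates. Then the Poincaré constant tends to $\sigma^2$, whatever the architecture (Theorem 1). Fully connected networks meet both conditions for every bounded measurable activation (Theorem 2).

Concentration of the overlap is also necessary. If it fails for noise-stable features with an asymptotically Gaussian prior prediction, the limiting constant is unbounded over datasets (Theorem 3). In particular, a sign network reaches the prior's constant on all datasets exactly when every hidden layer becomes wide.

For odd activations, such as sign, tanh and sine, we obtain sharp rates. The slowest modes of the diffusion are nearly linear in the weights, and the Poincaré constant equals the norm of the posterior covariance up to $O(1/m)$ (Theorem 4). The excess over $\sigma^2$ is of order $m^{-1/2}$ with two layers (Theorem 5) and $O(1/m)$ with more (Theorem 6). For centered priors, this improves the $m^{-1/3}$ bound even for tanh.

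**Related Work.** The closest work is Tiwary et al. (2026), whose model we use. They allow nonzero prior means, track depth explicitly, and prove logarithmic Sobolev inequalities at widths polynomial in the sample size. All of their functional inequalities require two bounded derivatives of the activation. We treat only the PI, with centered priors and fixed data, and we do not obtain polynomial dependence on the sample size.

Gaussian limits of network priors go back to Neal (1996), who includes step-function units. Hron et al. (2020, 2022) describe wide posteriors in function space and after reparameterization, and Pezzetti et al. (2025) study acceptance rates in those coordinates. Tsipory et al. (2026) bound the training loss along Langevin dynamics for smooth activations. None of these results determines the spectral gap in the original weights. The limit of our overlap is a two-time kernel of the kind used by Avidan et al. (2023), and noise stability is the notion of Benjamini et al. (1999).

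Our proofs use a two-scale decomposition (Grunewald et al., 2009). Applying it with the output weights as the convex block is the idea of Tiwary et al. The improved PI for that block follows Cordero-Erausquin et al. (2004). Klartag (2009) and Barthe and Klartag (2020) use mean gradients and symmetry to study the first eigenspace of log-concave measures, and we adapt this viewpoint to measures that are not log-concave. The necessity proof uses tensor contractions in the manner of Nualart and Peccati (2005) and De and Servedio (2014).

## 2 Setup and Preliminaries

### 2.1 Model and posterior

The data are $n$ nonzero inputs $x_i\in\mathbb R^d$ with labels $y_i\in\{1,\dots,k+1\}$. Let the columns of $Q\in\mathbb R^{(k+1)\times k}$ be an orthonormal basis of the zero-sum vectors. A prediction matrix $F=[F_1,\dots,F_n]\in\mathbb R^{k\times n}$ has cross-entropy loss
$$V(F)=\sum_{i=1}^n\ell_{\rm CE}(QF_i,y_i).$$
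We write $|\cdot|$ for Euclidean and Frobenius norms.

A *feature model* has hidden weights $W\in\mathbb R^D$, a head $A\in\mathbb R^{k\times m}$, and Borel feature maps $u_i:\mathbb R^D\to\mathbb R^m$ with $|u_i|\le1$. Put $U=[u_1,\dots,u_n]$ and $\theta=(A,W)\in\mathbb R^P$. The prior and posterior are
$$\gamma=\mathcal N(0,\sigma^2I),\qquad \pi(d\theta)=Z^{-1}e^{-V(AU(W))}\gamma(d\theta).$$
We consider sequences of such models with $n,k,\sigma$ and the labels fixed, and suppress the sequence index.

The *network* of depth $L\ge2$ and width $m$ is the feature model
$$H_1(x)=\phi(W_1x),\qquad H_\ell(x)=\phi\big(W_\ell H_{\ell-1}(x)/\sqrt m\big),\qquad u_i=H_{L-1}(x_i)/\sqrt m.\tag{1}$$
For networks, limits are taken as $m\to\infty$ with $L$, $\phi$ and the data fixed.

### 2.2 Functional inequalities

**Definition 2.1 (Poincaré constant).** Let $\mathcal E(g)=\mathbb E_\pi|\nabla g|^2$. Then $C_{\rm P}(\pi)$ is the supremum of $\operatorname{Var}_\pi(g)/\mathcal E(g)$ over nonconstant smooth $g$ of finite variance and energy.

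The density of $\pi$ is bounded above and below on compact sets. Hence $\mathcal E$ is a closed form on $H^1(\pi)$, with $C_c^\infty$ as a core. We write $\mathscr L\ge0$ for its self-adjoint operator. For smooth features, $-\mathscr L$ is the usual Langevin generator. For a random vector $X$, we put $\operatorname{Var}(X)=\mathbb E|X-\mathbb EX|^2$.

### 2.3 Assumptions

Let $W,W'$ be independent prior draws. For a feature map $u$ and $t>0$, define
$$W^{(t)}=e^{-t}W+\sqrt{1-e^{-2t}}\,W',\qquad R(t)=u(W)\cdot u(W^{(t)}).$$

**Assumption 1 (Noise stability).** Each feature map satisfies $\lim_{t\downarrow0}\limsup\mathbb E|u(W)-u(W^{(t)})|^2=0$, where the upper limit is along the sequence.

**Assumption 2 (Self-averaging overlap).** Each feature map satisfies $\operatorname{Var}R(t)\to0$ for every $t>0$.

**Assumption 3 (Activation).** The function $\phi:\mathbb R\to[-1,1]$ is Borel and is not almost everywhere zero.

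**Remark 2.1.** Assumptions 1 and 2 concern only the prior, and are checked one input at a time. They involve neither labels nor derivatives. ∎

## 3 Global Poincaré inequality without smoothness

**Theorem 1 (Overlap criterion).** *Suppose Assumptions 1 and 2 hold. There are a constant $\eta\in(0,1]$, depending only on $n,k,\sigma$, and a sequence $\varepsilon\to0$ such that, far enough along the sequence,*
$$\operatorname{Var}_\pi(g)\le\sigma^2\big[(1+\varepsilon)\,\mathcal E(g)-\eta\operatorname{Var}_\pi(\nabla g)\big]\qquad\text{for all }g\in H^1(\pi).\tag{2}$$
*If also $P\to\infty$, then $C_{\rm P}(\pi)\to\sigma^2$.*

The last term in (2) forces near-extremal functions to be nearly linear. We use this in Section 4.

**Proof sketch.** The full proof is in Appendix A.

**Step 1. Conditional head.** Given $W$, the head is strongly log-concave. It remains to bound the variance of $G(W)=\mathbb E_\pi[g\mid W]$, which may be discontinuous.

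**Step 2. Smooth the features.** Averaging $u$ over a small amount of noise changes it little, by Assumption 1. Assumption 2 makes the Jacobian of the smoothed map small in operator norm. The smoothed features thus give a differentiable substitute for $G$ whose gradient is close to $\mathbb E_\pi[\nabla_Wg\mid W]$.

**Step 3. Discard exceptional weights.** These approximations hold only for most $W$, and $g$ might concentrate on the rest. However, $|G|$ is dominated by a function in the Gaussian Sobolev space, and variance depends only on a negative Sobolev norm of the gradient. Rare sets are negligible for both. ∎

**Theorem 2 (Measurable activations).** *Under Assumption 3, the network (1) satisfies Assumptions 1 and 2 at every depth. Hence (2) holds and $C_{\rm P}(\pi)\to\sigma^2$.*

The proof, in Appendix A.4, is a law of large numbers for two correlated networks. We next show that Assumption 2 is the right condition.

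**Theorem 3 (Necessity).** *Let $u$ be a sequence of feature maps satisfying Assumption 1, with $|u(W)|^2\to q>0$ in probability. Let $\pi^{(n)}$ be the two-class posterior for $n$ copies of this input with the same label. If Assumption 2 fails, then*
$$\lim_{n\to\infty}\ \limsup C_{\rm P}(\pi^{(n)})=\infty.$$

**Proof sketch.** Failure of Assumption 2 yields a polynomial direction $v(W)$ such that $u\cdot v$ fluctuates while $\nabla v^\top u$ vanishes in the limit. The data push the head far along $u(W)$. This increases the variance of $A\cdot v(W)$ without increasing its energy. Appendix B gives the details. ∎

**Remark 3.1 (Function space does not determine the constant).** Multiply all features of a wide network by the sign of one additional weight. The prior and posterior laws of the predictions are unchanged at every width. Assumption 1 still holds, but the overlap acquires a random sign, so Theorem 3 applies. ∎

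**Corollary 3.1 (Every layer must be wide).** *Consider sign networks of fixed depth with hidden widths $m_1,\dots,m_{L-1}$, where $H_\ell$ is normalized by $\sqrt{m_\ell}$. If $\min_\ell m_\ell\to\infty$, then $C_{\rm P}(\pi)\to\sigma^2$ for every dataset. Otherwise $\limsup C_{\rm P}(\pi)$ is unbounded over datasets.*

For optimization of smooth networks, by comparison, one wide layer can suffice (Nguyen and Mondelli, 2020).

**Table 1.** Main results for networks, at fixed data and depth with a centered prior.

| Depth | Bounded measurable activation | $C_{\rm P}(\pi)$ | Result |
|---|---|---|---|
| $L\ge2$ | Any | $\sigma^2+o(1)$ | Theorem 2 |
| $L=2$ | Odd | $\sigma^2(1+\kappa/\sqrt m)+O(1/m)$ | Theorem 5 |
| $L>2$ | Odd | $\sigma^2+O(1/m)$, sharp | Theorem 6 |

## 4 Sharp rates for odd activations

Throughout this section, $\phi$ is odd and satisfies Assumption 3. Constants and width thresholds may depend on $\phi,L,\sigma$ and the data. Complete proofs are in Appendix C.

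**Theorem 4 (Bottom of the spectrum).** *There is $\eta_0>0$ such that, for large $m$, the spectrum of $\mathscr L$ in $(0,(1+\eta_0)\sigma^{-2}]$ consists of exactly $P$ eigenvalues $\lambda_1\le\dots\le\lambda_P$, counted with multiplicity. If $v_1\ge\dots\ge v_P$ are the eigenvalues of $\operatorname{Cov}_\pi(\theta)$, then $\max_i|\lambda_i^{-1}-v_i|=O(1/m)$. In particular,*
$$C_{\rm P}(\pi)=\|\operatorname{Cov}_\pi(\theta)\|_{\rm op}+O(1/m).\tag{3}$$

**Proof sketch.**

**Step 1. Slow modes are nearly linear.** By (2), no slow mode is orthogonal to all linear functions.

**Step 2. Linear functions are nearly slow.** The fast components of all $P$ coordinates have *total* energy $O(1)$. This follows from Meyer's inequality for the Gaussian divergence and uses no derivative of the likelihood.

**Step 3. Divide by the multiplicity.** Signed permutations of neurons preserve $\pi$. They spread this total over at least $m$ equivalent directions. ∎

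**Remark 4.1 (Predictions relax faster than weights).** The loss and the predictions are invariant under these symmetries, and so are orthogonal to all $P$ slow modes (Appendix C.3). Their stationary autocorrelations are at most $e^{-(1+\eta_0)t/\sigma^2}$. ∎

### 4.1 Two-layer networks

Let $w\sim\mathcal N(0,\sigma^2I_d)$. Under the limiting Gaussian-process prior, the rows of $F$ are independent and centered, with covariance $\sigma^2\mathbb E[\phi(w\cdot x_i)\phi(w\cdot x_j)]$. Let $\bar r_i\in\mathbb R^k$ be the mean of $\nabla_{F_i}V$ under the corresponding posterior.

**Theorem 5 (Two-layer expansion).** *For $L=2$,*
$$C_{\rm P}(\pi)=\sigma^2\Big(1+\frac{\kappa}{\sqrt m}\Big)+O\Big(\frac1m\Big),\qquad \kappa=\Big\|\sum_{i=1}^n\bar r_i\,\mathbb E\big[\phi(w\cdot x_i)\,w^\top\big]\Big\|_{\rm op}.$$

**Remark 4.2.** For sign or tanh with one binary observation, both factors are nonzero, so $\kappa>0$. Since the logarithmic Sobolev constant is at least $C_{\rm P}$, the order $m^{-1/2}$ in Theorem 2 of Tiwary et al. (2026) is optimal. ∎

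### 4.2 Deep networks

**Theorem 6 (Deep rate).** *For $L>2$, we have $C_{\rm P}(\pi)=\sigma^2+O(1/m)$. For two identical binary observations, there is $c>0$ such that $C_{\rm P}(\pi)\ge\sigma^2+c/m$ for all large $m$.*

**Proof sketch.** By (3), it suffices to compute the covariance. The term $\kappa/\sqrt m$ in Theorem 5 comes from the correlation between a neuron's incoming and outgoing weights. At greater depth, sign symmetry makes weights in different layers exactly uncorrelated. Within each layer, the covariance differs from the prior's by $O(1/m)$. ∎

## A Appendix: Global Poincaré bounds

In all appendices we take $\sigma=1$. This amounts to replacing $\theta$ by $\theta/\sigma$, $V$ by $V(\sigma\,\cdot)$ and $\phi$ by $\phi(\sigma\,\cdot)$, which divides $C_{\rm P}$ by $\sigma^2$. The loss remains nonnegative and convex, with bounded derivatives of orders one to three. In this appendix, constants $C$ depend only on $n,k$ and the original $\sigma$. The Gaussian and Bakry–Émery inequalities we use are in Bakry et al. (2014).

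### A.1 Conditional-head bounds

Let $\gamma_A$ be the head prior. For a matrix $U$ with columns of norm at most one, put
$$z_U=\mathbb E_{\gamma_A}e^{-V(AU)},\qquad \mu_U=z_U^{-1}e^{-V(AU)}\gamma_A.$$

**Lemma A.1 (Comparison of head laws).** *For any two such matrices $U,U'$ and any vector-valued $X(A)$:*

*(a) $C^{-1}\le z_U\le1$ and $|z_U-z_{U'}|\le C|U-U'|$.*

*(b) $|\mathbb E_{\mu_U}X-\mathbb E_{\mu_{U'}}X|\le C|U-U'|\,\|X\|_{L^{3/2}(\gamma_A)}$.*

*(c) $\|X\|_{L^{3/2}(\gamma_A)}\le C\|X\|_{L^2(\mu_U)}$. Likewise, $\|X\|_{L^{3/2}(\gamma)}\le C\|X\|_{L^2(\pi)}$ for functions of $\theta$.*

*Proof.* For a fixed matrix $B$, the product $AB$ is Gaussian with $\mathbb E|AB|^2=k|B|^2$. Since $V$ is nonnegative and Lipschitz,
$$\mathbb E_{\gamma_A}e^{3V(AU)}\le C,\qquad \|e^{-V(AU)}-e^{-V(AU')}\|_{L^3(\gamma_A)}\le C|U-U'|.$$
These bounds and Jensen's inequality give (a). The two normalized densities therefore differ by at most $C|U-U'|$ in $L^3(\gamma_A)$, and Hölder's inequality gives (b). Both parts of (c) follow from $\mathbb E|X|^{3/2}\le(\mathbb E|X|^2e^{-V})^{3/4}(\mathbb Ee^{3V})^{1/4}$. ∎

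**Lemma A.2 (Improved conditional PI).** *For $\mu=\mu_U$,*
$$\operatorname{Var}_\mu(g)\le\mathbb E_\mu|\nabla g|^2-\tfrac12\operatorname{Var}_\mu(\nabla g).$$

*Proof.* We follow Cordero-Erausquin et al. (2004). The potential of $\mu$ has Hessian at least $I$, so $C_{\rm P}(\mu)\le1$. Let $\mathscr L_\mu\ge0$ be its Langevin operator and let $h\in C_c^\infty$. Bochner's identity and the PI for $\nabla h$ give
$$\mathbb E(\mathscr L_\mu h)^2\ge\mathbb E|\nabla^2h|^2+\mathbb E|\nabla h|^2\ge|\mathbb E\nabla h|^2+2\operatorname{Var}(\nabla h).$$
The functions $\mathscr L_\mu h$ are dense among mean-zero functions in $L^2(\mu)$, by essential self-adjointness. Hence
$$\operatorname{Var}(g)=\sup_h\big\{2\mathbb E[\nabla g\cdot\nabla h]-\mathbb E(\mathscr L_\mu h)^2\big\}\le|\mathbb E\nabla g|^2+\tfrac12\operatorname{Var}(\nabla g),$$
where we maximized separately over the mean and the centered part of $\nabla h$. ∎

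Write $\mu_W=\mu_{U(W)}$ and $z=z_{U(W)}$. The hidden marginal $\bar\pi$ has density $\rho=z/Z\in[C^{-1},C]$ with respect to the hidden prior.

### A.2 Smoothed features

Fix $t>0$ and define
$$\tilde U(W)=\mathbb E[U(W^{(t)})\mid W],\qquad \alpha=|U-\tilde U|,\qquad J=\max_i\|\nabla\tilde u_i\|_{\rm op}.$$
The map $\tilde U$ is smooth, and its columns have norm at most one.

**Lemma A.3 (The overlap controls the Jacobian).** *For each feature map,*
$$\|\nabla\tilde u\|_{\rm op}^2\le\frac1{e^{2t}-1},\qquad \mathbb E\|\nabla\tilde u\|_{\rm op}^4\le\frac{\operatorname{Var}R(2t)}{(e^{2t}-1)^2}.$$

*Proof.* Differentiating the Gaussian kernel gives
$$\nabla\tilde u=(e^{2t}-1)^{-1/2}\,\mathbb E\big[(u(W^{(t)})-\tilde u(W))\,W'^\top\mid W\big].$$
Put $\Lambda=\operatorname{Cov}(u(W^{(t)})\mid W)$. By Cauchy–Schwarz, $\|\nabla\tilde u\|_{\rm op}^2\le\|\Lambda\|_{\rm op}/(e^{2t}-1)$, and $\|\Lambda\|_{\rm op}\le1$.

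Let $X,X'$ be conditionally independent copies of $u(W^{(t)})$ given $W$. Then
$$\operatorname{Var}(X\cdot X'\mid W)=|\Lambda|^2+2\tilde u^\top\Lambda\tilde u\ge\|\Lambda\|_{\rm op}^2.$$
The two noisy weight vectors have correlation $e^{-2t}$, so $X\cdot X'$ has the law of $R(2t)$. Taking expectations proves the second bound. ∎

For functions of $W$, write $\|\cdot\|$ for the Gaussian $L^2$ norm and $\|X\|_{H^1}^2=\|X\|^2+\|\nabla X\|^2$. The dual norm is $\|Y\|_*^2=\sum_{p\ge0}\|Y_p\|^2/(1+p)$, where $Y_p$ is the Hermite component of degree $p$. Therefore
$$\operatorname{Var}_\gamma(X)=\|\nabla X\|_*^2,\qquad \|Y\|_*^2\le|\mathbb E_\gamma Y|^2+\tfrac12\operatorname{Var}_\gamma(Y).\tag{4}$$

For bounded $\beta\ge0$, let $\vartheta(\beta)$ be the norm of multiplication by $\beta$ from $H^1$ to $L^2$. The same bound applies coordinatewise to vectors. By duality,
$$|Y|\le\beta s\ \text{ pointwise}\quad\Longrightarrow\quad\|Y\|_*\le\vartheta(\beta)\|s\|.\tag{5}$$

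**Lemma A.4 (Exceptional weights are negligible).** *Let $\beta=\alpha+J+|z-Z|$. Under Assumptions 1 and 2, $\lim_{t\downarrow0}\limsup\vartheta(\beta)=0$.*

*Proof.* For bounded $b\ge0$ and $\lambda>0$, entropy duality and the Gaussian logarithmic Sobolev inequality give
$$\vartheta(b)^2\le\lambda^{-1}\big(2+\log\mathbb Ee^{\lambda b^2}\big).$$
Thus $\vartheta(b)\to0$, uniformly in the dimension, whenever $b$ stays uniformly bounded and $\|b\|\to0$. Since $\vartheta$ is subadditive, we treat the three terms separately.

At fixed $t$, Lemma A.3 and Assumption 2 show that $J$ is bounded and $\|J\|\to0$. Next, $\alpha\le2\sqrt n$, and Jensen's inequality with Assumption 1 gives $\lim_{t\downarrow0}\limsup\|\alpha\|=0$.

Finally, $|z-Z|\le1$. Lemma A.1(a) gives $|z-z_{\tilde U}|\le C\alpha$ and $|\nabla z_{\tilde U}|\le CJ$. The Gaussian PI then gives $\|z-Z\|\le C(\|\alpha\|+\|J\|)$. ∎

### A.3 Proof of Theorem 1

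Write $\vartheta=\vartheta(\beta)$. By Lemma A.4, we may choose $t$ along the sequence so that $\vartheta\to0$, and we assume $\vartheta\le1$. By density, it suffices to treat $g$ equal to a constant plus a $C_c^\infty$ function, normalized by
$$\mathbb E_\pi g=0,\qquad \operatorname{Var}_\pi(g)+\mathcal E(g)=1.$$
Define the following functions of $W$:
$$G=\mathbb E_{\mu_W}g,\qquad \tilde G=\mathbb E_{\mu_{\tilde U(W)}}g,\qquad Y=\mathbb E_{\mu_W}\nabla_Wg,$$
$$N=\mathbb E_{\gamma_A}|g|,\qquad s^2=\mathbb E_{\mu_W}\big[g^2+|\nabla g|^2\big].$$
Since $\rho\ge C^{-1}$, we have $\|s\|\le C$. Lemma A.1(c) gives $N+|\nabla N|\le Cs$, so $\|N\|_{H^1}\le C$.

**Replacing the conditional mean.** Lemma A.1 gives both $|G|+|\tilde G|\le CN$ and $|G-\tilde G|\le C\alpha s$. Multiplying these bounds,
$$\|G-\tilde G\|^2\le C\|\alpha N\|\,\|s\|\le C\vartheta.\tag{6}$$

When we differentiate $\tilde G$, the derivative falls either on $g$ or on the head law. By Lemma A.1(b) and (c), the first contribution differs from $Y$ by at most $C\alpha s$. The second is at most $CJs$ in every unit direction. Hence $|\nabla\tilde G-Y|\le C\beta s$, and (5) gives
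$$\|\nabla\tilde G-Y\|_*\le C\vartheta.\tag{7}$$

Put $c_0=\mathbb E_\gamma\tilde G$ and $N_1=N+\mathbb E_\gamma N$. Then $|G-c_0|\le CN_1$ and $|\rho-1|\le C\beta$, so
$$\operatorname{Var}_{\bar\pi}(G)\le\mathbb E_\gamma[\rho(G-c_0)^2]\le\|G-c_0\|^2+C\|\beta N_1\|\,\|N_1\|.$$
The last term is at most $C\vartheta$. Combining (4), (6) and (7), we obtain
$$\operatorname{Var}_{\bar\pi}(G)\le\|Y\|_*^2+C\sqrt\vartheta.\tag{8}$$

**Returning to the posterior.** Let $b=\mathbb E_\pi\nabla_Wg=\mathbb E_\gamma[\rho Y]$ and $Y'=b+\sqrt\rho\,(Y-b)$. Since $|Y-Y'|\le C\beta(s+|b|)$, (5) gives $\|Y-Y'\|_*\le C\vartheta$. Also,
$$|\mathbb E_\gamma Y'-b|=\big|\mathbb E_\gamma[(\sqrt\rho-\rho)(Y-b)]\big|\le C\|\beta\|\le C\vartheta,$$
and $\operatorname{Var}_\gamma(Y')\le\operatorname{Var}_{\bar\pi}(Y)\le\operatorname{Var}_\pi(\nabla_Wg)$. Apply (4) to $Y'$ and substitute in (8):
$$\operatorname{Var}_{\bar\pi}(G)\le\mathbb E_\pi|\nabla_Wg|^2-\tfrac12\operatorname{Var}_\pi(\nabla_Wg)+C\sqrt\vartheta.$$
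Now add the conditional variance, bounded by Lemma A.2, and undo the normalization. This gives
$$\operatorname{Var}_\pi(g)\le\mathcal E(g)-\tfrac12\Delta+C\sqrt\vartheta\,\big[\operatorname{Var}_\pi(g)+\mathcal E(g)\big],\tag{9}$$
where
$$\Delta=\operatorname{Var}_\pi(\nabla_Wg)+\mathbb E_{\bar\pi}\operatorname{Var}_{\mu_W}(\nabla_Ag).$$

**Controlling the full gradient variance.** Let $M=\mathbb E_{\mu_W}\nabla_Ag$, so that $\operatorname{Var}_\pi(\nabla g)=\Delta+\operatorname{Var}_{\bar\pi}(M)$. We compare $M$ with $\Gamma=\mathbb E_{\gamma_A}\nabla_Ag$. Lemma A.1(c), applied to $\nabla_Ag-M$, gives $\|\Gamma-M\|^2\le C\Delta$.

Regard $A$ as a vector. Gaussian integration by parts gives $\nabla\Gamma=\mathbb E_{\gamma_A}[A(\nabla_Wg-b)^\top]$. For a matrix $B$ with $|B|=1$, the Gaussian vector $B^\top A$ has $L^3$ norm at most $C$. Pairing $\nabla\Gamma$ with $B$ and using Hölder's inequality and Lemma A.1(c),
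$$|\nabla\Gamma|^2\le C\,\mathbb E_{\mu_W}|\nabla_Wg-b|^2.$$
The Gaussian PI yields $\operatorname{Var}_\gamma(\Gamma)\le C\Delta$. Hence $\operatorname{Var}_\pi(\nabla g)\le C\Delta$, and rearranging (9) proves (2).

**Lower comparison.** The density $d\pi/d\gamma$ is at most $C$. Cauchy–Schwarz gives $\mathbb E_\pi|\theta|^2\ge P-C\sqrt P$, and Bessel's inequality gives $|\mathbb E_\pi\theta|\le C$. Some coordinate therefore has variance at least $1-C/\sqrt P$. Testing the PI with it completes the proof. ∎

### A.4 Proof of Theorem 2

Fix an input $x$. Let $H_\ell$ and $H'_\ell$ be its features at $W$ and $W^{(t)}$. Put
$$S_\ell=|H_\ell|^2/m,\qquad S'_\ell=|H'_\ell|^2/m,\qquad R_\ell=H_\ell\cdot H'_\ell/m,$$
with $S_0=S_0'=R_0=|x|^2$. Given the earlier layers of both networks, the pairs of preactivations in layer $\ell$ are independent centered Gaussians. Their variances are $S_{\ell-1}$ and $S'_{\ell-1}$, and their covariance is $e^{-t}R_{\ell-1}$.

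Set $q_0=r_0=|x|^2$. Recursively, let $q_\ell=\mathbb E\phi(\xi)^2$ and $r_\ell=\mathbb E[\phi(\xi)\phi(\xi')]$, where $(\xi,\xi')$ is centered Gaussian with variances $q_{\ell-1}$ and covariance $e^{-t}r_{\ell-1}$. Assumption 3 gives $q_\ell>0$. Since $|r_\ell|\le q_\ell$ and $t>0$, all these Gaussian pairs are nondegenerate.

At a nondegenerate covariance, the Gaussian law is continuous in total variation. The three empirical averages also have conditional variance at most $1/m$. By induction, $(S_\ell,S'_\ell,R_\ell)\to(q_\ell,q_\ell,r_\ell)$ in probability. As the overlap is bounded, Assumption 2 follows.

The Ornstein–Uhlenbeck semigroup is strongly continuous on $L^2$, so a second induction gives $r_\ell\to q_\ell$ as $t\downarrow0$. Since $\mathbb E|u(W)-u(W^{(t)})|^2\to2(q_{L-1}-r_{L-1})$, Assumption 1 follows. The same argument applies to unequal widths that all tend to infinity. ∎

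## B Appendix: Necessity of self-averaging

### B.1 A polynomial test direction

**Lemma B.1.** *Suppose $u$ satisfies Assumption 1 but not Assumption 2. Along a subsequence, there are polynomial maps $v:\mathbb R^D\to\mathbb R^m$ of fixed degree and bounded $L^2$ norm such that $\nabla v^\top u\to0$ in probability and $\liminf\operatorname{Var}_\gamma(u\cdot v)>0$.*

*Proof.* Write the chaos expansion $u=\sum_pI_p(T_p)$. The tensor $T_p\in\mathbb R^m\otimes(\mathbb R^D)^{\otimes p}$ is symmetric in its weight indices, and $\sum_pp!\,|T_p|^2\le1$. We have
$$\mathbb E|u(W)-u(W^{(t)})|^2=2\sum_p(1-e^{-pt})\,p!\,|T_p|^2.$$
Assumption 1 therefore shows that the truncations $u_{\le p_0}$ satisfy
$$\lim_{p_0\to\infty}\limsup\|u-u_{\le p_0}\|=0.\tag{10}$$

View a tensor $T$ as a matrix whose rows carry the feature index and $j$ weight indices, and let $\|T\|_{(j)}$ be its operator norm. Let $T\otimes_jT'$ denote contraction over these indices. The product formula (Nualart, 2006, Proposition 1.1.3) and the definition of the operator norm give
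$$I_p(T)\cdot I_{p'}(T')=\sum_{j\le p\wedge p'}j!\binom pj\binom{p'}jI_{p+p'-2j}(T\otimes_jT'),\qquad |T\otimes_jT'|\le\|T\|_{(j)}|T'|.\tag{11}$$

Suppose that $\|T_p\|_{(j)}\to0$ for all $j<p$. Apply (11), in the Gaussian vector $(W,W')$, to $u_{\le p_0}(W)\cdot u_{\le p_0}(W^{(t)})$. The norm of each contraction only gains a factor $e^{-jt}$. Every nonconstant term has $j<\max(p,p')$ and so tends to zero in $L^2$. By (10), $R(t)-\mathbb ER(t)\to0$ in $L^1$. Since $|R(t)|\le1$, Assumption 2 would hold.

Hence there is a least $s\ge0$ such that $\|T_p\|_{(s)}\not\to0$ for some $p>s$. Pass to a subsequence on which this norm is at least $c>0$, and put $r=p-s\ge1$. Let $Y\in(\mathbb R^D)^{\otimes r}$ be a unit top right singular vector. It is symmetric because it lies in the row space.

Put $B=T_pY$ and $v=I_s(B)$. Then $c\le|B|\le1$, and minimality of $s$ gives
$$\|B\|_{(j)}\le\|T_p\|_{(j)}\to0\qquad(j<s).\tag{12}$$
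If $s=0$, then $\nabla v=0$. Otherwise $\nabla v$ has degree $s-1$, so the expansion of $\nabla v^\top u_{\le p_0}$ involves only contractions of $B$ with $j<s$. It tends to zero in $L^2$ by (11) and (12). By (10), $\nabla v^\top u\to0$ in $L^1$.

Finally, expand $\mathbb E[(u\cdot v)I_r(Y)]$ using (11). Only finitely many terms contribute. Those with $j<s$ vanish in the limit by (12), and the term with $j=s$ equals $p!\,|B|^2$. Since $I_r(Y)$ has mean zero and variance $r!$, Cauchy–Schwarz bounds $\operatorname{Var}_\gamma(u\cdot v)$ from below. ∎

### B.2 Proof of Theorem 3

Up to the sign of $A$, the loss is $V(F)=n\log(1+e^{-cF})$ with $c>0$ fixed. Integration by parts gives
$$\mathbb E_{\mu_W}A=\tau u,\qquad \tau=-\mathbb E_{\mu_W}V'(A\cdot u).$$
At fixed $n$, both $\tau$ and $z$ are bounded continuous functions of $|u|^2$. Thus $\rho\to1$ and $\tau\to\tau_n$ in probability, where $q\tau_n$ is the mean of the law proportional to $e^{-V}\mathcal N(0,q)$.

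For each fixed $a$, the likelihood on $F\le a$ is exponentially smaller in $n$ than the likelihood on $F\ge a+1$. Hence $\tau_n\to\infty$.

Take $v$ from Lemma B.1, which does not depend on $n$, and set $g=A\cdot v(W)$. By hypercontractivity, $|v|$ and $|\nabla v|$ are bounded in $L^4(\gamma)$. Along the subsequence,
$$\operatorname{Var}_\pi(g)\ge\operatorname{Var}_{\bar\pi}(\tau\,u\cdot v)=\tau_n^2\operatorname{Var}_\gamma(u\cdot v)+o(1).$$
Since $\operatorname{Cov}_{\mu_W}(A)\preceq I$,
$$\mathcal E(g)\le\mathbb E_{\bar\pi}\big[|v|^2+|\nabla v|^2+\tau^2|\nabla v^\top u|^2\big]=\|v\|_{H^1}^2+o(1).$$
Therefore $\limsup C_{\rm P}(\pi^{(n)})\ge c'\tau_n^2$, with $c'>0$ independent of $n$. ∎

### B.3 Proof of Corollary 3.1

If all widths diverge, apply Appendix A.4 and Theorem 1. Otherwise, pass to a subsequence on which some layer $\ell$ has constant width $b$. We verify the hypotheses of Theorem 3 for one input.

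Almost surely $|u|=1$. Put $R_0=1$. Given the earlier layers, the overlap $R_j$ is an average of independent signs with mean $\chi(R_{j-1})$, where $\chi(r)=\frac2\pi\arcsin(e^{-t}r)$. We have $1-\chi(r)\le\sqrt{2(t+1-r)}$. Jensen's inequality and induction then give Assumption 1, uniformly in the widths.

Let $\Phi(r)=\mathbb E[R_{L-1}\mid R_\ell=r]$. An odd moment of an average of independent signs is an odd polynomial in their common mean, with nonnegative coefficients. The power series of $\chi$ is also odd with nonnegative coefficients. By backward induction, the same holds for $\Phi$, and its linear coefficient is at least $(2e^{-t}/\pi)^{L-1-\ell}$.

Thus $\Phi(1)=-\Phi(-1)$ is bounded away from zero. Each of the events $R_\ell=\pm1$ has probability at least $((1-\chi(1))/2)^b$. So $\operatorname{Var}R_{L-1}\ge\operatorname{Var}\Phi(R_\ell)$ does not tend to zero, and Assumption 2 fails. ∎

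## C Appendix: Sharp rates

Constants may now depend on $\phi$, $L$ and the data.

### C.1 Symmetry and the fast components

Since $\phi$ is odd, negating all weights into and out of one hidden neuron preserves $\pi$. So does permuting the neurons of a layer. In particular, $\mathbb E_\pi\theta=0$.

**Lemma C.1 (Invariant forms).** *A quadratic form on $\mathbb R^P$ that is invariant under these symmetries is block diagonal.*

- *For $L=2$, it consists of $m$ equal blocks of size $d+k$, one for each neuron.*
- *For $L>2$, it has $m$ equal $d\times d$ blocks on $W_1$ and $m$ equal $k\times k$ blocks on $A$. On each remaining layer it is a multiple of the identity.*

*If the form is nonnegative, its operator norm is at most its trace divided by $m$.*

*Proof.* Suppose two weights touch different sets of hidden neurons. Then some sign change negates exactly one of them, so their entry vanishes. Permutations identify the remaining blocks. Every eigenvalue thus has multiplicity at least $m$. ∎

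Put $\eta_0=\eta/8$, with $\eta$ from Theorem 1. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $\mathscr L$ onto $(0,1+\eta_0]$ and $(1+\eta_0,\infty)$. For $b\in\mathbb R^P$, write $l_b(\theta)=b\cdot\theta$.

**Lemma C.2 (Fast components of linear functions).** *For every $b$,*
$$\|\Pi_+l_b\|_{L^2(\pi)}^2\le\mathcal E(\Pi_+l_b)\le C|b|^2/m.$$

*Proof.* The first inequality follows from the spectral theorem. For the second, we use Meyer's inequality (Nualart, 2006, Proposition 1.5.4). For $p>1$ and smooth vector fields $X$, it states that
$$\|\theta\cdot X-\operatorname{div}X\|_{L^p(\gamma)}\le c_p\big(\|X\|_{L^p(\gamma)}+\|\nabla X\|_{L^p(\gamma)}\big),$$
where $\nabla X$ is measured in Frobenius norm and $c_p$ does not depend on the dimension. Take $p=3/2$, and use $\pi\le C\gamma$ and Lemma A.1(c). This gives
$$\big|\mathbb E_\pi[\operatorname{div}X-\theta\cdot X]\big|\le C\big(\mathbb E_\pi[|X|^2+|\nabla X|^2]\big)^{1/2}.\tag{13}$$
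By density, (13) holds for all fields with components in $H^1(\pi)$.

Choose $X_i=\Pi_+\theta_i$ and put $S=\sum_i\mathcal E(X_i)$. Then
$$\mathbb E_\pi\partial_iX_i=\mathcal E(\theta_i,X_i)=\mathcal E(X_i),\qquad \mathbb E_\pi[\theta_iX_i]=\mathbb E_\pi X_i^2\le\frac{\mathcal E(X_i)}{1+\eta_0}.$$
Hence (13) gives $\frac{\eta_0}{1+\eta_0}S\le C\sqrt{2S}$, and so $S\le C$.

The symmetries commute with $\mathscr L$. Therefore $b\mapsto\mathcal E(\Pi_+l_b)$ is a nonnegative invariant form with trace $S$, and Lemma C.1 finishes the proof. ∎

### C.2 Posterior covariance

Let $\hat K_\ell$ be the $n\times n$ matrix with entries $H_\ell(x_i)\cdot H_\ell(x_j)/m$. Let $\hat K_0=K_0$ be the Gram matrix of the inputs. Define
$$K_\ell=\Psi(K_{\ell-1}),\qquad \Psi(K)=\mathbb E_{\xi\sim\mathcal N(0,K)}\big[\phi(\xi)\phi(\xi)^\top\big].$$
Kernel fluctuation bounds of the following order are well known (see Hanin, 2024). We include a proof that allows singular kernels.

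**Lemma C.3 (Kernel fluctuations).** *For every $\ell$, $\mathbb E_\gamma|\hat K_\ell-K_\ell|^2\le C/m$.*

*Proof.* Put
$$e_\ell=|\hat K_\ell-K_\ell|+\mathbf 1\{\operatorname{range}\hat K_\ell\not\subset\operatorname{range}K_\ell\}.$$
Choose $\delta\in(0,1)$ smaller than half the least positive eigenvalue of $K_{\ell-1}$.

On the event $e_{\ell-1}\le\delta$, the laws $\mathcal N(0,\hat K_{\ell-1})$ and $\mathcal N(0,K_{\ell-1})$ are equivalent, and their total variation distance is at most $Ce_{\ell-1}$. Under the second law, $\phi(\xi)\in\operatorname{range}K_\ell$ almost surely, so the same holds under the first. On this event, the indicator in $e_\ell$ therefore vanishes almost surely, and $|\Psi(\hat K_{\ell-1})-K_\ell|\le Ce_{\ell-1}$.

Off this event, $e_\ell\le C\le Ce_{\ell-1}/\delta$. Given the earlier layers, $\hat K_\ell$ is an average of $m$ independent bounded matrices with mean $\Psi(\hat K_{\ell-1})$. Thus $\mathbb Ee_\ell^2\le C/m+C\,\mathbb Ee_{\ell-1}^2$. Since $e_0=0$, the claim follows by induction. ∎

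Given $W$, the rows of $F=AU$ are independent $\mathcal N(0,\hat K_{L-1})$ vectors under the prior. The functions $e^{-V}$ and $e^{-V}\nabla V$ have bounded second derivatives. By Gaussian interpolation, their expectations are Lipschitz in the covariance. Lemma C.3 therefore gives
$$\operatorname{Var}_\gamma(z)\le C/m,\qquad \mathbb E_\pi\nabla_{F_i}V=\bar r_i+O(m^{-1/2}).\tag{14}$$

**Lemma C.4 (Covariance blocks).** *For $L>2$, $\|\operatorname{Cov}_\pi(\theta)-I\|_{\rm op}=O(1/m)$. For $L=2$, each neuron's block is*
$$\begin{pmatrix}I_k&-B/\sqrt m\\-B^\top/\sqrt m&I_d\end{pmatrix}+O(1/m),\qquad B=\sum_i\bar r_i\,\mathbb E[\phi(w\cdot x_i)w^\top].$$

*Proof.* By Lemma C.1, each block equals the average of its copies.

For a unit vector $v\in\mathbb R^d$, the variable $|W_1v|^2$ has prior mean $m$ and variance $2m$. By (14),
$$\big|\mathbb E_\pi|W_1v|^2-m\big|=Z^{-1}\big|\operatorname{Cov}_\gamma(z,|W_1v|^2)\big|\le C.$$
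So the first-layer block is $I+O(1/m)$. The same argument applied to $|W_\ell|^2$ shows that entries of the middle layers have variance $1+O(m^{-3/2})$.

For a unit vector $e\in\mathbb R^k$, integration by parts in $A$ gives
$$\mathbb E_\pi|A^\top e|^2-m=-\mathbb E_\pi\big[e^\top F\,\nabla V(F)^\top e\big]=O(1).\tag{15}$$
So the head block is also $I+O(1/m)$. This settles the case $L>2$.

For $L=2$, let $w_j$ be the rows of $W_1$. Integration by parts in $A$ gives the off-diagonal block
$$\frac1m\mathbb E_\pi[AW_1]=-\frac1{\sqrt m}\sum_i\mathbb E_\pi\Big[\nabla_{F_i}V\ \frac1m\sum_j\phi(w_j\cdot x_i)w_j^\top\Big].$$
The inner average is within $O(m^{-1/2})$ of its prior mean in $L^2(\gamma)$, and hence in $L^2(\pi)$. Since $\nabla V$ is bounded, (14) gives the stated block. ∎

### C.3 Proofs of the main statements

**Proof of Theorem 4.** By Theorem 2, inequality (2) holds for large $m$. In particular, the kernel of $\mathscr L$ consists of constants, and $l_b=\Pi_-l_b+\Pi_+l_b$.

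Let $g$ be a unit vector in the range of $\Pi_-$. It has mean zero and $\mathcal E(g)\le1+\eta_0$. For large $m$, (2) gives
$$\operatorname{Var}_\pi(\nabla g)\le\frac{(1+\varepsilon)(1+\eta_0)-1}{\eta}\le\frac14.$$
Take $b=\mathbb E_\pi\nabla g$. Applying (2) to $g-l_b$ gives $\operatorname{Var}_\pi(g-l_b)\le(1+\varepsilon)/4<1$. So $g$ is not orthogonal to $l_b$. It follows that $b\mapsto\Pi_-l_b$ maps $\mathbb R^P$ onto the range of $\Pi_-$.

By Lemma C.2, uniformly over unit vectors $b$,
$$\|\Pi_-l_b\|_{L^2(\pi)}^2=b^\top\operatorname{Cov}_\pi(\theta)\,b+O(1/m),\qquad \mathcal E(\Pi_-l_b)=1+O(1/m).$$
The second identity shows that the map is injective, so the range has dimension $P$. The covariance is bounded by (2). The min–max principle, applied to the ratio of the two forms, gives $\lambda_i^{-1}=v_i+O(1/m)$ uniformly in $i$. ∎

The map $b\mapsto\Pi_-l_b$ commutes with the symmetries, and no nonzero $b$ is invariant. Thus $\Pi_-f=0$ for every invariant $f\in L^2(\pi)$, which proves Remark 4.1.

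**Proof of Theorem 5.** The block in Lemma C.4 has operator norm $1+\|B\|_{\rm op}/\sqrt m+O(1/m)$. Now apply (3). The rescaling to $\sigma=1$ multiplies $\bar r_i$ by $\sigma$ and divides $w$ by $\sigma$, so $\|B\|_{\rm op}=\kappa$. ∎

**Proof of Theorem 6.** The first claim follows from (3) and Lemma C.4.

For two identical binary observations, the likelihood is $\psi(F)=(1+e^{-cF})^{-2}$ with $c\ne0$. Let $\xi\sim\mathcal N(0,q_{L-1})$, where $q_{L-1}>0$ by Appendix A.4. By (15) and Lemma C.3,
$$m\big(\operatorname{Var}_\pi(A_{11})-1\big)=Z^{-1}\mathbb E_\gamma[F\psi'(F)]\longrightarrow\frac{\mathbb E[\xi\psi'(\xi)]}{\mathbb E\psi(\xi)}.$$
The function
$$\psi(F)+\psi(-F)=\tfrac12+\tfrac12\tanh^2(cF/2)$$
is strictly increasing in $|F|$, so the limit is positive. Testing the PI with $A_{11}$ proves the lower bound. ∎
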